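# How many labels survive debiasing? Erasing an unknown missing-data mechanism in semi-supervised learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised learning, some classes are often labeled more frequently than others. The usual correction estimates the labeling probabilities and reweights the risk. We ask whether the dataset itself can be corrected, by deleting labels until those that remain are missing completely at random at a prescribed rate. We answer this asymptotically for self-masked labels, a fixed number of classes and linearly independent class-conditional distributions, which are otherwise arbitrary and unknown. Below an explicit threshold, a single deletion rule makes the missingness pattern asymptotically independent of the complete data, hidden labels included. Above it, no procedure can imitate an uninformative dataset locally uniformly, even by imputing or synthesizing data. For every target rate other than the smallest labeling probability, we also find the exact local minimax error of deletion in total variation. When all classes are labeled equally often but this is not known, the threshold multiplies the odds of being labeled by the smallest squared canonical correlation between features and label.

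## 1. Introduction

Most guarantees in semi-supervised learning (SSL) assume that labels are Missing Completely At Random (MCAR) in the sense of Rubin (1976). This fails when annotators favor some classes. The labels are then informative, or Missing Not At Random (MNAR). Following Hu et al. (2022), Sportisse et al. (2023) study the self-masked model, in which class $k$ is labeled with an unknown probability $\phi_k$. They propose to debias any SSL algorithm by estimating $\phi$ and weighting the risk, and they prove that the weighted risk is consistent whenever the estimator of $\phi$ is.

A consistent risk does not restore the other properties of an algorithm, such as the coverage of its confidence intervals or its accuracy on the unlabeled sample. Weights may also have little effect on networks that fit their training set (Byrd & Lipton, 2019). The strongest way to debias an arbitrary algorithm is to give it a dataset that cannot be distinguished from an MCAR one. When $\phi$ is known, this is easy. Keeping each label of class $k$ with probability $\kappa/\phi_k$ gives MCAR labels at any rate $\kappa\le\min_k\phi_k$. This is rejection sampling (Zadrozny, 2004), called inverse sampling in surveys (Hinkins et al., 1997). When $\phi$ is unknown, an estimate is off by about $n^{-1/2}$, and $n$ observations are enough to detect an error of that size.

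Work on the unknown mechanism has focused on estimation. The model is equivalent to label shift, for which identification and consistent estimation are understood (Lipton et al., 2018; Garg et al., 2020). Semiparametric theory covers class proportions and other functionals (Miao et al., 2015; Chow, 2022; Lee et al., 2025; Pham et al., 2025). Recent papers give confidence regions for the weights (Li et al., 2026) and quantify the cost of weakly predictive features (Bücker, 2026). These results concern prescribed parameters. To our knowledge, none determines whether an MCAR dataset can be recovered, or how many labels it can contain.

Our contributions, all for a fixed number of classes and an identified self-masked model, are as follows.

- We define a threshold $\kappa^\star$, computable from a $K\times K$ matrix, where $K$ is the number of classes (Proposition 2.1).
- We construct a deletion rule that produces asymptotically MCAR labels at every rate $\kappa<\kappa^\star$. It keeps all the features and needs no model for $p(y|x)$ (Theorem 3.2).
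- We show that the limiting error of this rule is locally minimax at every rate below $\min_k\phi_k$, including the rates at which the error is positive (Theorem 4.1).
- We show that no other kind of procedure can exceed $\kappa^\star$ locally uniformly, even if it is given the distribution of the features (Theorem 4.2).

Two ingredients are borrowed. Adding noise to match a covariance is classical in the comparison of Gaussian experiments (Hansen & Torgersen, 1974). Reducing the simulation of a sample to that of a sufficient statistic is standard in Le Cam's theory, and is used for sample amplification by Axelrod et al. (2022).

## 2. Informative labels and deletion rules

### 2.1 Setting

The complete data $D=(x_i,y_i)_{i=1}^n$ are i.i.d. with law $P$ on $\mathbb R^d\times\{1,\dots,K\}$, where $K\ge2$. The indicator $r_i$ equals $1$ if $y_i$ is observed and $0$ otherwise, and the triples $(x_i,y_i,r_i)$ are i.i.d. The observation $O_i$ consists of $x_i$, $r_i$ and, when $r_i=1$, the label $y_i$. We write $\pi_k=P(y=k)$, $\Pi=\operatorname{diag}(\pi)$ and $p(x)=(P(y=k|x))_k$.

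**A1.** The labels are self-masked: $\mathbb P(r=1|x,y)=\phi_y$. Moreover, $0<\phi_k<1$ and $\pi_k>0$ for all $k$.

**A2.** The laws $P(\cdot\,|y=k)$, $k=1,\dots,K$, are linearly independent.

Let $\sigma_1^2\le\dots\le\sigma_K^2=1$ be the eigenvalues of $\Pi^{-1/2}\,\mathbb E[p(x)p(x)^\top]\,\Pi^{-1/2}$. Then $\sigma_1,\dots,\sigma_{K-1}$ are the canonical correlations between functions of $x$ and functions of $y$, and A2 says that $\sigma_1>0$.

Assumption A2 is the completeness condition underlying the identification argument of Sportisse et al. (2023), and it cannot be dropped. If $\sum_k t_k\pi_kP(\cdot\,|y=k)=0$ for some small $t\ne0$, replacing $(\pi_k,\phi_k)$ by $(\pi_k(1+t_k),\,\phi_k/(1+t_k))$ leaves the law of $O$ unchanged.

### 2.2 Deletion rules

A *deletion rule* is a randomized map from $(O_i)_{i\le n}$ to new indicators $r'=(r'_i)_{i\le n}$ with $r'_i\le r_i$. Its error at the target rate $\kappa\in(0,1)$ is the total variation distance

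$$
\delta_n(P,\phi)=\operatorname{TV}\Big(\mathcal L(D,r'),\ P^{\otimes n}\otimes\operatorname{Bernoulli}(\kappa)^{\otimes n}\Big).\tag{1}
$$

Suppose that an SSL algorithm is run on all the features and the remaining labels. Any event involving its output and the complete data then has the same probability as under MCAR labeling at rate $\kappa$, up to $\delta_n$.

A rule tuned to one value of $\phi$ can be perfect at that value and useless elsewhere. As usual in local minimax theory, we therefore evaluate rules along all sequences of self-masked models $(P_n,\phi_n)\to(P,\phi)$, where $P_n\to P$ in total variation.

### 2.3 The critical odds

Let $o_k=\phi_k/(1-\phi_k)$ be the odds that class $k$ is labeled, and let $b=\kappa/(1-\kappa)$ be the target odds. The subscripts min and max refer to extrema over the classes. On the space

$$
\mathcal H=\{s\in L^2(P):\ \mathbb E[s(x,y)|x]=0\},
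$$

consider the bounded quadratic form

$$
U(s)=\mathbb E\big[o_y\operatorname{Var}(s|y)\big].\tag{2}
$$

We write $U(s,s')$ for the associated bilinear form. The spectrum of $U$ is that of the associated self-adjoint operator on $\mathcal H$.

For $\beta<o_{\min}$, put $a_k(x)=p_k(x)/(o_k-\beta)$ and define the $K\times K$ matrix

$$
M(\beta)_{kl}=\sqrt{\frac{o_ko_l}{\pi_k\pi_l}}\ \mathbb E\left[a_k\mathbf 1_{\{k=l\}}-\frac{a_ka_l}{a_1+\dots+a_K}\right].\tag{3}
$$

**Proposition 2.1 (Critical odds).** *Under A1, the spectrum of $U$ below $o_{\min}$ consists of at most $K-1$ eigenvalues, counted with multiplicity. List them as $\beta_1\le\dots\le\beta_{K-1}$, completing the list with copies of $o_{\min}$ if needed.*

1. *For $\beta<o_{\min}$, the number of $j$ with $\beta_j<\beta$ equals the number of eigenvalues of $M(\beta)$ larger than $1$. Moreover, $1$ is an eigenvalue of $M(\beta)$ exactly when $\beta$ is one of the $\beta_j$.*
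2. *We have $o_{\min}\sigma_j^2\le\beta_j\le o_{\max}\sigma_j^2$ for all $j\le K-1$.*

The proof is in Appendix A. We define the threshold

$$
\kappa^\star=\frac{\beta_1}{1+\beta_1},
$$

which lies in $(0,\phi_{\min}]$ under A1 and A2. We also define

$$
\Delta(t_1,\dots,t_{K-1})=\operatorname{TV}\Big(\bigotimes_{j}\mathcal N\big(0,\max(1,t_j)\big),\ \mathcal N(0,I_{K-1})\Big),
\qquad
\delta^\star(\kappa)=\Delta\Big(\frac b{\beta_1},\dots,\frac b{\beta_{K-1}}\Big).\tag{4}
$$

Thus $\delta^\star(\kappa)=0$ if and only if $\kappa\le\kappa^\star$.

## 3. Debiasing SSL algorithms by deletion

### 3.1 Plugging in an estimated mechanism

The natural rule keeps each label of class $k$ independently with probability $\kappa/\hat\phi_k$. Let $n_k$ be the number of observed labels in class $k$. The moment estimator and the constrained likelihood estimator of Sportisse et al. (2023) both satisfy $\sum_kn_k/\hat\phi_k=n$.

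For any consistent estimator with this property, the natural rule fails at every rate $0<\kappa<\phi_{\min}$. Indeed, the number of kept labels is asymptotically normal with mean $\kappa n$ and variance $n\kappa(1-\kappa\,\mathbb E[1/\phi_y])$. This differs from the MCAR variance $n\kappa(1-\kappa)$, so $\liminf\delta_n>0$.

### 3.2 Algorithm

Under MCAR labeling, a group of $N$ examples contains $\kappa N$ labels plus a binomial fluctuation. If the group is defined through $y$, its size $N$ is hidden and must be estimated. We let the estimation error serve as part of the binomial fluctuation, and add only the noise that is still missing.

Assign each example a cell $z_i\in\{1,\dots,J\}$, using a fixed function of $x_i$ and possibly some independent randomness. For instance, $z_i$ can be the prediction of a pretrained classifier. Let $Q(z,k)$ be the law of $(z_i,y_i)$. Let $N(z,k)$ count the examples in the stratum $(z,k)$, and let $L(z,k)$ count the labeled ones. We observe $L$ and the row totals $N(z)=\sum_kN(z,k)$. Products, quotients and square roots of tables are entrywise.

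Suppose that $Q$ is positive and has rank $K$. Let $(\gamma_j,f_j)$ be a complete orthonormal eigensystem of the form (2), with $z$ in place of $x$, and set

$$
\Gamma(Q,\phi)=\sum_j\gamma_j^{-1}\,(\sqrt Q f_j)(\sqrt Qf_j)^\top\in\mathbb R^{JK\times JK}.
$$

---

**Algorithm 1** Deletion rule for an unknown mechanism

**Input:** observations, cells $z_i$, target rate $\kappa$, tolerance $\eta\in(0,1)$.

1. Let $\tilde v$ minimize $\sum_z\big(N(z)-\sum_kv_kL(z,k)\big)^2$. Set $\tilde\phi_k=1/\tilde v_k$, with odds $\tilde o_k$, and let $\tilde Q$ be the probability table proportional to $\tilde v_kL(z,k)$. If $L$ has a zero entry or rank less than $K$, or if $\tilde\phi\notin(0,1)^K$, delete all labels and stop.
2. Over $v\in\mathbb R^K$ and real tables $T$ with row totals $N(z)$, minimize
$$\sum_{z,k}\frac{\tilde o_k}{\tilde Q(z,k)}\big(T(z,k)-v_kL(z,k)\big)^2 .$$
Let $\hat N$ be the optimal table.
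3. Draw $Z\sim\mathcal N\big(0,\kappa(1-\kappa)F(\Gamma(\tilde Q,\tilde\phi))\big)$, where $F(t)=\max(\eta,1-bt)$ is applied to the eigenvalues.
4. Round $\kappa\hat N+\sqrt{n\tilde Q}\,Z$ to the nearest integers and clip to $[0,L]$. Call the result $N'$.
5. In each stratum, keep a uniformly random subset of $N'(z,k)$ observed labels.

---

### 3.3 Theoretical results

We first treat a fixed choice of cells. The proofs are in Appendix B.

**Proposition 3.1 (Error with fixed cells).** *Assume A1. Suppose that all entries of $Q$ are at least $\eta$, that $\sigma_1(Q)\ge\eta$, and that $\kappa+\eta\le\phi_k\le1-\eta$ for all $k$. Then Algorithm 1 satisfies*

$$
\delta_n\le\Delta\Big(\frac b{\beta_1(Q,\phi)}+\eta,\ \dots,\ \frac b{\beta_{K-1}(Q,\phi)}+\eta\Big)+\frac C{\sqrt n},
$$

*where $C$ depends only on $(J,K,\eta,\kappa)$. In particular, $\delta_n\le C/\sqrt n$ if $b\le(1-\eta)\beta_1(Q,\phi)$.*

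Refining the cells slowly gives a rule that needs no knowledge of the model.

**Theorem 3.2 (Attainable error).** *For each $\kappa\in(0,1)$, there is a sequence of deletion rules, depending only on $(\kappa,K,d)$, with the following property. If $(P,\phi)$ satisfies A1, A2 and $\kappa<\phi_{\min}$, then for every sequence $(P_n,\phi_n)\to(P,\phi)$,*

$$
\limsup_{n\to\infty}\delta_n(P_n,\phi_n)\le\delta^\star(\kappa).
$$

*In particular, the error tends to zero if also $\kappa\le\kappa^\star$.*

**Comparison with the work of Sportisse et al. (2023).** Their analysis freezes a model for $p(y|x)$, treats it as correct, and concludes that a weighted risk is consistent. Theorem 3.2 uses no such model, and its conclusion covers the whole law of the dataset. In Proposition 3.1, a frozen classifier may be inaccurate or miscalibrated, provided that its confusion matrix is positive and invertible. A poor classifier lowers the attainable rate, but the labels kept below that rate are still asymptotically MCAR. For a single prescribed loss, on the other hand, weighting can be more efficient than deletion.

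## 4. Limits of debiasing

The proofs for this section are in Appendix C.

### 4.1 Deletion rules

**Theorem 4.1 (Optimality of the error).** *Assume A1 and A2, and consider any sequence of deletion rules.*

1. *If $\kappa<\phi_{\min}$, there are models $(P_n,\phi_n)\to(P,\phi)$, all with the same feature distribution as $P$, such that $\liminf_n\delta_n(P_n,\phi_n)\ge\delta^\star(\kappa)$.*
2. *If $\kappa>\phi_{\min}$, then $\delta_n(P,\phi)\to1$.*

For $\kappa\ne\phi_{\min}$, the local minimax error is therefore known exactly. It is zero up to $\kappa^\star$, equals the Gaussian distance (4) between $\kappa^\star$ and $\phi_{\min}$, and is one beyond $\phi_{\min}$.

### 4.2 Arbitrary procedures

One might hope to exceed $\kappa^\star$ with pseudo-labels, data augmentation, or a correction designed for the downstream algorithm. The next result rules this out. The total error of a test is the sum of its two error probabilities.

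**Theorem 4.2 (Optimality of the threshold).** *Assume A1 and A2, and let $\kappa>\kappa^\star$. There are two sequences $(P_n^j,\phi_n^j)\to(P,\phi)$, $j=0,1$, with equal feature distributions, and constants $e_0<e_1$, such that:*

1. *from $n$ examples labeled completely at random at rate $\kappa$, some test of $P_n^0$ against $P_n^1$ has total error $e_0+o(1)$;*
2. *from the $n$ self-masked observations, every test between the two models has total error at least $e_1-o(1)$.*

*Consequently, the output of any randomized map of the observations is at total variation distance at least $(e_1-e_0)/2-o(1)$ from an MCAR dataset of size $n$ and rate $\kappa$, under one of the two models.*

The two models share their feature distribution, so additional samples from that distribution do not help. The same construction limits every estimator of the risk.

**Proposition 4.3 (Lower bound for the risk).** *Assume A1, A2 and $\kappa^\star<\phi_{\min}$. There is a bounded loss $\ell(x,y)$, with variance $1$ under $P$, such that for any estimators $\hat{\mathcal R}_n$, some sequence $(P_n,\phi_n)\to(P,\phi)$ satisfies*

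$$
\liminf_n\ n\,\mathbb E\big(\hat{\mathcal R}_n-\mathbb E_{P_n}\ell\big)^2\ge1/\kappa^\star .
$$

Under these assumptions, Theorem 3.2 applies at $\kappa=\kappa^\star$. The plain average of any bounded loss $\ell$ over the kept labels is then asymptotically normal with variance $\operatorname{Var}(\ell)/(n\kappa^\star)$. In the worst case over losses, no weighting scheme has a smaller asymptotic variance than deletion.

## 5. Examples

### 5.1 Equal labeling probabilities

If $\phi_k=\rho$ for all $k$, Proposition 2.1 gives

$$
\frac{\kappa^\star}{1-\kappa^\star}=\sigma_1^2\,\frac{\rho}{1-\rho}.
$$

The labels are already MCAR here, so the loss is the price of remaining valid when they are slightly informative. For small $\rho$, a fraction of about $\sigma_1^2$ of the observed labels survives. A single pair of classes that is hard to separate makes $\sigma_1$ small, and lowers the threshold for the whole dataset.

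### 5.2 Two classes with unequal labeling probabilities

Take two balanced classes, and let $x\in\{1,2\}$ be the label flipped with probability $\tau<1/2$. Then $\sigma_1=1-2\tau$. The elements of $\mathcal H$ are $s=c_x(\mathbf 1_{\{y=1\}}-p_1(x))$, and

$$
\frac{U(s)}{\mathbb Es^2}=\frac{o_1\big(\tau c_1-(1-\tau)c_2\big)^2+o_2\big((1-\tau)c_1-\tau c_2\big)^2}{c_1^2+c_2^2}.
$$

Hence $\beta_1$ is the smaller root of

$$
\beta^2-\tfrac12(o_1+o_2)(1+\sigma_1^2)\,\beta+o_1o_2\sigma_1^2=0.
$$

For $\phi=(0.1,0.5)$, a known mechanism allows the rate $0.1$. An unknown one allows $\kappa^\star\approx0.079$ when $\tau=0.1$, and $\kappa^\star\approx0.028$ when $\tau=0.3$.

## 6. Conclusion

An identified self-masked mechanism can be erased asymptotically without being known, and the spectrum of the form (2) gives the exact cost. Our analysis fixes the number of classes, gives a convergence rate only for fixed cells, and does not cover the boundary value $\kappa=\phi_{\min}$. It remains open how fast $K$ may grow with $n$ before the threshold changes.

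## A. Proof of Proposition 2.1

The argument is the finite-rank case of the Birman–Schwinger principle. Fix $\beta<o_{\min}$, and give $\mathcal H$ the equivalent inner product $\langle s,s'\rangle_\beta=\mathbb E[(o_y-\beta)ss']$. The functions

$$
h_k(x,y)=\sqrt{\frac{o_k}{\pi_k}}\ \frac{1}{o_y-\beta}\left(\mathbf 1_{\{y=k\}}-\frac{a_k(x)}{\sum_la_l(x)}\right)
$$

belong to $\mathcal H$, and $\langle h_k,s\rangle_\beta=\sqrt{o_k/\pi_k}\,\mathbb E[s\mathbf 1_{\{y=k\}}]$ for $s\in\mathcal H$. Their Gram matrix is therefore $M(\beta)$. Expanding the variance in (2) gives

$$
U(s)-\beta\,\mathbb Es^2=\langle s,s\rangle_\beta-\sum_k\langle h_k,s\rangle_\beta^2 .
$$

The operator $\sum_kh_k\otimes h_k$ has the same nonzero eigenvalues as $M(\beta)$. So the largest dimension of a subspace on which this form is negative definite is the number of eigenvalues of $M(\beta)$ above $1$. By the spectral theorem, this dimension is also that of the spectral subspace of $U$ for $(-\infty,\beta)$. Likewise, the form has a nontrivial kernel exactly when $M(\beta)$ has the eigenvalue $1$.

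The matrix $M(\beta)$ annihilates the vector $(\sqrt{\pi_k/o_k})_k$, so its rank is at most $K-1$. This proves the first assertion and part 1.

If all $o_k$ equal $1$, then

$$
M(\beta)=(1-\beta)^{-1}\big(I-\Pi^{-1/2}\mathbb E[pp^\top]\Pi^{-1/2}\big),
$$

and part 1 gives $\beta_j=\sigma_j^2$. Write $U_1$ for the form in this case. In general $o_{\min}U_1\le U\le o_{\max}U_1$, and part 2 follows from the min-max principle. $\square$

## B. Proofs of the results of Section 3

### B.1 Proof of Proposition 3.1

The admissible pairs $(Q,\phi)$ form a compact set. All constants below depend only on $(J,K,\eta,\kappa)$.

**Step 1: reduction to counts.** Condition on $(x_i,y_i,z_i)_{i\le n}$. By A1, the $L(z,k)$ are independent $\operatorname{Bin}(N(z,k),\phi_k)$ variables. Given $L$, the labeled sets are independent uniform subsets of the strata. The table $N'$ depends only on $L$, the row totals and independent noise.

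We may thus realize the experiment by ordering each stratum uniformly at random, independently of $(L,N')$. The first $L(z,k)$ examples are labeled, and the first $N'(z,k)$ labels are kept. Marking instead the first $\operatorname{Bin}(N(z,k),\kappa)$ examples of each stratum, independently, gives i.i.d. Bernoulli$(\kappa)$ indicators. Hence

$$
\delta_n\le\mathbb E\operatorname{TV}\Big(\mathcal L(N'|N),\ \bigotimes_{z,k}\operatorname{Bin}(N(z,k),\kappa)\Big).\tag{5}
$$

**Step 2: the estimation error.** Put

$$
\xi=\|L/n-\phi Q\|+\|N/n-Q\|,\qquad e=\frac{L/\phi-N}{\sqrt n\,Q}.
$$

Then $\mathbb E\xi^2\le C/n$ and $\|e\|\le C\sqrt n\,\xi$. We work on the event $\{\xi\le c\}$ for a small constant $c$. Its complement has probability $O(1/n)$.

On this event, $(\tilde Q,\tilde\phi)$ is a smooth function of the observed frequencies, and it equals $(Q,\phi)$ at their expected values. It is therefore within $C\xi$ of $(Q,\phi)$.

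In line 2 of the algorithm, write $T=N+\sqrt n\,Qs$ and $v_k=(1+t_k/\sqrt n)/\phi_k$. The row constraint says that $s\in\mathcal H$, where $\mathcal H$ and $U$ now refer to $(Q,\phi)$. The objective divided by $n$ is

$$
\sum_{z,k}\frac{\tilde o_kQ^2}{\tilde Q}\Big(s-e-t_k\frac{L}{n\phi_kQ}\Big)^2 .
$$

Regard this as a quadratic form in $(s,t,e)$. Its coefficients are within $C\xi$ of those of $\mathbb E_Q[o_y(s-e-t_y)^2]$, whose minimum over $t$ is $U(s-e)$. Here formula (2) is used for arbitrary tables.

Since $\sigma_1(Q)>0$, no nonzero function of $y$ lies in $\mathcal H$. The limiting form is thus positive definite in $(s,t)$, uniformly by compactness. The normal equations give

$$
\hat N=N+\sqrt n\,Q\,\big(Ae+O(\xi\|e\|)\big),\qquad Ae:=\operatorname*{argmin}_{s\in\mathcal H}U(s-e),\tag{6}
$$

and $\mathbb E[\xi\|e\|]\le C/\sqrt n$.

Given $N$, the entries of $e$ are independent and centered, with variances

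$$
\frac{N}{no_kQ^2}=\frac1{o_kQ}+O(\|N/n-Q\|).
$$

We have $U(e,f)=\mathbb E_Q[o_y\,e\,(f-\mathbb E[f|y])]$. With the limiting variances $1/(o_kQ)$, the covariance of $U(e,f)$ and $U(e,f')$ is therefore $U(f,f')$. Also, the coordinate of $Ae$ along $f_j$ is $U(e,f_j)/\gamma_j$. These coordinates are thus uncorrelated with variances $1/\gamma_j$ in the limit, and

$$
\operatorname{Cov}\big(\sqrt Q\,Ae\,\big|\,N\big)=\Gamma+O(\|N/n-Q\|),\qquad\Gamma=\Gamma(Q,\phi).\tag{7}
$$

**Step 3: Gaussian approximation in total variation.** Let

$$
X=\frac{\kappa\hat N+\sqrt{n\tilde Q}\,Z-\kappa N}{\sqrt{nQ}},\qquad \Xi=\kappa(1-\kappa)F(\Gamma)\succeq\kappa(1-\kappa)\eta I .
$$

The map $(Q,\phi)\mapsto\Gamma$ is smooth, being the pseudo-inverse of a smooth matrix of constant rank. A Lipschitz function applied to symmetric matrices is Lipschitz in Frobenius norm. By (6), given $(N,L)$, the vector $X$ is thus Gaussian with mean $\kappa\sqrt Q\,Ae+O(\xi\|e\|)$ and covariance $\Xi+O(\xi)$. At an average cost $C/\sqrt n$ in total variation, we may replace $X$ by

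$$
\kappa\sqrt Q\,Ae+Z_0,\qquad Z_0\sim\mathcal N(0,\Xi)\ \text{independent of the data}.
$$

Given the complete data and the cells, the first term is a sum of $n$ independent centered vectors of norm at most $C/\sqrt n$. For every measurable set $E$, the function $v\mapsto\mathbb P(v+Z_0\in E)$ has third derivatives bounded by $C$, uniformly in $E$. Replace the summands one at a time by Gaussian vectors with the same covariances. By Taylor's formula, the total cost is at most $Cn\cdot n^{-3/2}$. With (7), we obtain

$$
\mathbb E\operatorname{TV}\big(\mathcal L(X|N),\ \mathcal N(0,\kappa^2\Gamma+\Xi)\big)\le C/\sqrt n.\tag{8}
$$

**Step 4: comparison with the binomial counts.** An eigenvalue $t$ of $\Gamma$ gives the eigenvalue $\kappa(1-\kappa)\max(1,bt+\eta)$ of $\kappa^2\Gamma+\Xi$. Moreover,

$$
\frac b{o_{\min}}=1-\frac{\phi_{\min}-\kappa}{(1-\kappa)\phi_{\min}}\le1-\eta,
$$

so the maximum equals $1$ whenever $t\le1/o_{\min}$. By Proposition 2.1, the distance between $\mathcal N(0,\kappa^2\Gamma+\Xi)$ and $\mathcal N(0,\kappa(1-\kappa)I)$ is exactly the term $\Delta(\cdots)$ in the statement.

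A binomial law with variance $v$ is within $C/\sqrt v$, in total variation, of the normal law with the same mean and variance rounded to the nearest integer (Chen et al., 2011, Theorem 7.1). On average over $N$, the product of binomials in (5) is therefore within $C/\sqrt n$ of the rounding of

$$
\kappa N+\sqrt{nQ}\ \mathcal N\big(0,\kappa(1-\kappa)I\big).
$$

Rounding does not increase total variation. Finally, on $\{\xi\le c\}$ we have $\hat N/n=Q+O(\xi)$, so each entry of $\kappa\hat N$ lies in $[c'n,\,L-c'n]$ for some $c'>0$. Clipping thus occurs with probability $O(1/n)$. Combining these facts with (5) and (8) proves the proposition. $\square$

### B.2 Proof of Theorem 3.2

Take nested finite partitions of $\mathbb R^d$ that generate the Borel sets, the $m$-th having $J_m$ cells. At level $m\ge2$, let $z$ be the cell containing $x$ with probability $1-1/m$, and a uniformly random cell otherwise. Set $\eta_m=1/(m^2J_m)$, and let $C_m$ be the corresponding constant in Proposition 3.1.

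Choose $m_n\to\infty$ so slowly that $C_{m_n}/\sqrt n\to0$, and run Algorithm 1 at level $m_n$. This rule depends only on $(\kappa,K,d)$.

Let $Q_n$ be the law of $(z,y)$ at level $m_n$ under $P_n$. We claim that

$$
\beta_j(Q_n,\phi_n)\to\beta_j(P,\phi)\quad\text{for every }j.\tag{9}
$$

Fix $\beta<o_{\min}$. The integrand in (3) is a positively homogeneous Lipschitz function of $p(x)\in\mathbb R_+^K$. By homogeneity, its expectation is the integral of the same function of the joint densities of $(x,y=k)$, $k\le K$. Hence, near the given $(\pi,\phi)$, the matrix $M(\beta)$ is Lipschitz in $\phi$ and in the joint law for total variation. The Lipschitz constant does not depend on the feature space.

The table $Q_n$ is within $\operatorname{TV}(P_n,P)+1/m_n$ of the law under $P$ of the pair (cell containing $x$, label). For that law, the posterior given the cell converges almost surely to $p(x)$ by martingale convergence. Bounded convergence then shows that the matrix (3) for $(Q_n,\phi_n)$ tends to $M(\beta)$.

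If $\beta$ is none of the $\beta_j(P,\phi)$, then $M(\beta)$ does not have the eigenvalue $1$. By Proposition 2.1, the number of $j$ with $\beta_j(Q_n,\phi_n)<\beta$ is eventually the same as for $(P,\phi)$. The smallest labeling odds also converge, so (9) follows. Applying (9) with all labeling probabilities equal to $1/2$ gives $\sigma_1(Q_n)\to\sigma_1(P)>0$.

We also have $Q_n(z,k)\ge P_n(y=k)/(m_nJ_{m_n})\ge\eta_{m_n}$ for large $n$. All hypotheses of Proposition 3.1 therefore hold eventually. Its bound tends to $\delta^\star(\kappa)$, by (9) and the continuity of $\Delta$. $\square$

## C. Proofs of the results of Section 4

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) in the following form. Consider an i.i.d. model indexed by $t$ near $0\in\mathbb R^q$, differentiable in quadratic mean at $0$, with nonsingular information $\mathcal I$. Let $w\ge0$ have convex symmetric sublevel sets, and let $G$ be a matrix. For any statistics $T_n$,

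$$
\sup_{S\subset\mathbb R^q\text{ finite}}\ \liminf_n\ \max_{t\in S}\ \mathbb E_{t/\sqrt n}\,w(T_n-Gt)\ \ge\ \mathbb E\,w\big(\mathcal N(0,G\mathcal I^{-1}G^\top)\big).\tag{10}
$$

Randomized statistics are covered by attaching an independent uniform variable to each observation.

### C.1 Least favorable submodels

Suppose that $\beta_1,\dots,\beta_q<o_{\min}$. Let $f=(f_1,\dots,f_q)^\top$ be corresponding orthonormal eigenfunctions of $U$. Put $B=\operatorname{diag}(\beta_1,\dots,\beta_q)$, which is invertible by A2, and define

$$
\mu_y=\mathbb E[f|y],\qquad g=o_yB^{-1}(f-\mu_y),\qquad \varepsilon=\Big(\frac r{\phi_y}-1\Big)g .
$$

The operator associated with $U$ maps $s$ to the projection of $o_y(s-\mathbb E[s|y])$ on $\mathcal H$. The eigenvalue equation thus reads $f=g-\mathbb E[g|x]$.

In particular, $(o_y-\beta_j)f_j=o_y\mu_{y,j}+c_j(x)$ for some function $c_j$. The condition $\mathbb E[f_j|x]=0$ shows that $-c_j(x)$ is a weighted average of the numbers $o_k\mu_{k,j}$. Hence $f$, $g$ and $\varepsilon$ are bounded. We also have

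$$
\mathbb E[g|y]=0,\qquad \mathbb E[\varepsilon\varepsilon^\top]=\mathbb E[gg^\top/o_y]=B^{-1},\qquad f+\varepsilon=\frac{r}{\phi_y}\,g-\mathbb E[g|x].\tag{11}
$$

The last identity shows that $f+\varepsilon$ is a function of the observation $O$.

For $\alpha\in\{0,1\}$ and small $t\in\mathbb R^q$, define the self-masked model

$$
P_t=\big(1+t^\top(B^{-1}+\alpha I)f\big)P,\qquad \phi_{t,k}=\phi_k\big(1-t^\top B^{-1}\mu_k\big).\tag{12}
$$

Its feature distribution does not depend on $t$, because $\mathbb E[f|x]=0$.

**Lemma C.1 (Scores).** *Let $u$ be the score of $(x,y,r)$ at $t=0$ in (12). Then $\mathbb E[\varepsilon u^\top]=0$. The model for $O$ is differentiable in quadratic mean at $0$, with score $\mathbb E[u|O]=\mathbb E[\varepsilon+\alpha f\,|\,O]$.*

*Proof.* The likelihood ratio of $(x,y,r)$ is $1+t^\top u+O(\|t\|^2)$ uniformly, where

$$
u=(B^{-1}+\alpha I)f-\frac{r-\phi_y}{1-\phi_y}B^{-1}\mu_y .
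$$

The likelihood ratio of $O$ is its conditional expectation. This gives differentiability in quadratic mean, with score $\mathbb E[u|O]$.

Since $\mathbb E[\varepsilon|x,y]=0$, we have $\mathbb E[\varepsilon u^\top]=-\mathbb E[g\mu_y^\top]B^{-1}$, which vanishes by (11). Checking the cases $r=1$ and $r=0$ gives

$$
u=\varepsilon+\alpha f+\frac{1-r}{1-\phi_y}B^{-1}f .
$$

The last term is zero when $r=1$. Its conditional mean given $x$ and $r=0$ is $B^{-1}\mathbb E[f|x]/\mathbb P(r=0|x)=0$. $\square$

### C.2 Proof of Theorem 4.1

If $\kappa>\phi_{\min}$, any rule keeps at most a fraction $\phi_{\min}+o_{\mathbb P}(1)$ of the labels in the least labeled class. Under MCAR labeling this fraction tends to $\kappa$. This proves part 2.

For part 1, let $q$ be the number of $j$ with $\beta_j<b$. There is nothing to prove if $q=0$. Otherwise, since $b<o_{\min}$, we can use (12) with $\alpha=0$.

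Put $\bar\varepsilon=\mathbb E[\varepsilon|O]$, computed at $t=0$. By Lemma C.1, the information is $\mathcal I=\mathbb E[\bar\varepsilon\bar\varepsilon^\top]$. It is nonsingular because $\mathcal I\succeq\mathbb E[\phi_y\,gg^\top/o_y^2]\succ0$. Consider

$$
Y_n=\frac1{\sqrt n}\sum_{i=1}^n\Big(\frac{r'_i}{\kappa}-1\Big)f(x_i,y_i).
$$

Under the ideal law in (1) at the parameter $t/\sqrt n$, this converges in distribution to $\mathcal N(0,I/b)$. We show that a deletion rule cannot make $Y_n$ that concentrated for all $t$.

Since $r'_i\le r_i$, each term $r'_if(x_i,y_i)$ is known to the rule. So are $f+\varepsilon$ and $\bar\varepsilon$. Hence

$$
Y_n=T_n+\frac1{\sqrt n}\sum_i(\varepsilon_i-\bar\varepsilon_i),\tag{13}
$$

where $T_n$ is a randomized statistic of the observations.

Fix $t$, work under the parameter $t/\sqrt n$, and condition on the observations and the randomness of the rule. The hidden labels are then independent. Relative to its conditional law at $t=0$, each has density $1+t^\top(u_i-\bar\varepsilon_i)/\sqrt n+O(1/n)$. By Lemma C.1 and (11),

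$$
\mathbb E[(\varepsilon-\bar\varepsilon)(u-\bar\varepsilon)^\top]=-\mathcal I,\qquad
\mathbb E[(\varepsilon-\bar\varepsilon)(\varepsilon-\bar\varepsilon)^\top]=B^{-1}-\mathcal I=:\Omega .
$$

By the law of large numbers, the conditional mean and covariance of the last term in (13) tend in probability to $-\mathcal It$ and $\Omega$. Its summands are bounded by $C/\sqrt n$, so its conditional law converges weakly, in probability, to $\mathcal N(-\mathcal It,\Omega)$. Weak convergence is uniform over the translates of a bounded Lipschitz function $h$. Therefore

$$
\mathbb E_{t/\sqrt n}\,h(Y_n)=\mathbb E_{t/\sqrt n}\,\bar h(T_n-\mathcal It)+o(1),\qquad \bar h(v)=\mathbb E\,h\big(v+\mathcal N(0,\Omega)\big).\tag{14}
$$

Let $E$ be the set where the density of $\mathcal N(0,I/b)$ is at least that of $\mathcal N(0,B^{-1})$. It is a centered ellipsoid, because $\beta_j<b$ for $j\le q$. Take $h(v)=\exp(-\lambda\operatorname{dist}(v,E))$ with $\lambda>0$. This function is Lipschitz, symmetric and log-concave, with values in $[0,1]$.

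Gaussian convolution preserves symmetry and log-concavity, so (10) applies to $w=1-\bar h$ with $G=\mathcal I$. Its right-hand side is

$$
1-\mathbb E\,\bar h\big(\mathcal N(0,\mathcal I)\big)=1-\mathbb E\,h\big(\mathcal N(0,B^{-1})\big).
$$

The error $\delta_n$ bounds the difference between the ideal and actual means of $h(Y_n)$. Combining (10) and (14) gives

$$
\liminf_n\ \sup_{\|t\|\le n^{1/4}}\delta_n\big(P_{t/\sqrt n},\phi_{t/\sqrt n}\big)\ \ge\ \mathbb E\,h\big(\mathcal N(0,I/b)\big)-\mathbb E\,h\big(\mathcal N(0,B^{-1})\big).
$$

As $\lambda\to\infty$, the right-hand side tends to $\operatorname{TV}(\mathcal N(0,I/b),\mathcal N(0,B^{-1}))=\delta^\star(\kappa)$. Choosing $t_n$ that attains the supremum up to $1/n$ gives the required sequence. $\square$

### C.3 Proof of Theorem 4.2

**Case $\kappa^\star<\phi_{\min}$.** Use (12) with $q=1$ and $\alpha=1$, so that $P_t=(1+tf/\kappa^\star)P$. By Lemma C.1 and (11), the observed score is $f+\varepsilon$, and the information is

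$$
\mathbb E(f+\varepsilon)^2=1+1/\beta_1=1/\kappa^\star.\tag{15}
$$

Take the models at $t=0$ and $t=\kappa^\star/\sqrt n$. By local asymptotic normality, their log-likelihood ratio converges in distribution to $\mathcal N(\mp\kappa^\star/2,\kappa^\star)$ under the two hypotheses. By the Neyman–Pearson lemma, the smallest total error tends to $e_1=2\Phi(-\sqrt{\kappa^\star}/2)$, where $\Phi$ is the standard normal distribution function.

With MCAR indicators $r'_i$ of rate $\kappa$, the statistic $n^{-1/2}\sum_ir'_if(x_i,y_i)$ converges to $\mathcal N(0,\kappa)$ under the first model and to $\mathcal N(\kappa,\kappa)$ under the second. Thresholding it at $\kappa/2$ gives the limiting total error $e_0=2\Phi(-\sqrt\kappa/2)<e_1$.

**Case $\kappa^\star=\phi_{\min}$.** Number the classes so that $\phi_1=\phi_{\min}$, and choose a point $x_0$ of probability zero under $P$. Keep $\phi$ fixed and, writing $\delta_{(x_0,k)}$ for a point mass, set

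$$
P_n^0=(1-n^{-1/2})P+n^{-1/2}\delta_{(x_0,2)},\qquad P_n^1=P_n^0+n^{-1}\big(\delta_{(x_0,1)}-\delta_{(x_0,2)}\big).
$$

These laws have the same feature distribution. With MCAR labels of rate $\kappa$, reject $P_n^0$ if a labeled example $(x_0,1)$ appears. The total error tends to $e_0=\exp(-\kappa)$.

In the self-masked sample from $P_n^1$, no such example appears with probability tending to $\exp(-\phi_1)$. Conditionally on this event, the observations are i.i.d. Their law differs from the observed law under $P_n^0$ by a normalizing factor $1+O(1/n)$, and by changes of size $O(1/n)$ on two atoms whose masses have order $n^{-1/2}$. The chi-square divergence between these laws is thus $O(n^{-3/2})$, and the distance between their $n$-fold products tends to zero. Every test therefore has total error at least $e_1-o(1)$, with $e_1=\exp(-\phi_1)>e_0$.

**Randomized maps.** In both cases, suppose that a map produces data within distance $\delta$ of the MCAR law under both models. Applying the MCAR test to its output gives a test with total error at most $e_0+2\delta+o(1)$. Hence $\delta\ge(e_1-e_0)/2-o(1)$. $\square$

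### C.4 Proof of Proposition 4.3

Use (12) with $q=1$ and $\alpha=1$, and take $\ell=f+\|f\|_\infty$. This loss is bounded and nonnegative, and it has variance $1$ under $P$. Its risk is $\mathbb E_{P_t}\ell=\mathbb E_P\ell+t/\kappa^\star$.

Apply (10) with $w(v)=v^2$, $T_n=\sqrt n(\hat{\mathcal R}_n-\mathbb E_P\ell)$, $G=1/\kappa^\star$ and the information (15). The lower bound is $G^2/\mathcal I=1/\kappa^\star$. Choosing $|t_n|\le n^{1/4}$ as at the end of Section C.2 gives the required sequence. $\square$
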